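# Generalisation from Imprecise Annotation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When annotations only confine the labelling distribution to a set, a classifier must be trained on an objective that differs from its true risk. Wang and Chau (2026) bounded the resulting excess risk for their *pessimistic–optimistic credal classifier* (POCC), using two-sided uniform convergence within a chain of six auxiliary results. We prove their theorem in two short steps. The first is a single estimate showing that the two heads err in opposite directions. The second concentrates one random variable that dominates the population objective of every approximate minimiser, up to its optimisation error. The argument needs no two-sided uniform convergence and no union bound. Under the same assumptions, it halves the complexity term and replaces $\log(2/\delta)$ by $\log(1/\delta)$. Binary examples show that the resulting constants are optimal.

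## 1 Introduction

Annotations often fall short of identifying one label distribution per input. A *credal label* records this by listing all distributions that remain admissible (Lienen and Hüllermeier, 2021). A prediction then has a range of possible losses, and a learning guarantee must say how much is lost by training on the ends of that range.

Wang and Chau (2026) answer this question for POCC, which fits one head to the largest admissible loss and another to the smallest, and predicts with their average. Their proof introduces upper and lower risks and bounds an ambiguity gap for each. It treats the learned predictor and the comparator separately, and joins them through an oracle inequality derived from two-sided uniform convergence.

Our aim is to reach the same guarantee directly. The learner can only be misled by parameters that look too good on the sample, so uniform control is needed in one direction. In the other direction, only the optimal training value matters, and its mean is at most the optimal population value. We add these two quantities before taking any tail bound. Our contributions are as follows.

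- **A two-step proof.** We prove the theorem at full strength from one deterministic estimate and one concentration step. The only named result used is the bounded-differences inequality, which the original proof also uses and whose short proof we include.

- **Optimal constants.** The shorter argument reduces the complexity coefficient from $4$ to $2$. We show that the complexity, sampling and imprecision coefficients cannot be reduced further.

## 2 Background

**Classical Excess-Risk Analysis.** Let $X,X_1,\dots,X_n$ be independent inputs with law $P_X$, and let $p_0(x)\in\Delta^{K-1}$ be the true conditional distribution over $K$ classes. The cross-entropy of a prediction $p$ against a target $q$, and the true risk of a predictor $f$, are

$$
\ell(p,q)=-\sum_{k=1}^K q_k\log p_k,\qquad R_0(f)=\mathbb E\,\ell\big(f(X),p_0(X)\big).
$$

Capacity is commonly measured by Rademacher complexity (Bartlett and Mendelson, 2002). With independent uniform signs $\sigma_i$, we use the normalisation of Wang and Chau:

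$$
\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_i g(X_i)\Big|.
$$

**Learning from Credal Labels.** A credal kernel $Q$ measurably assigns a non-empty closed convex set $Q(x)\subseteq\Delta^{K-1}$ to each input. POCC has a pessimistic head $f_{-,\theta}$ and an optimistic head $f_{+,\theta}$, indexed by $\theta\in\Theta$. Both $Q$ and the model class are fixed before sampling. The training loss is

$$
j_\theta(x)=\frac12\Big(\max_{q\in Q(x)}\ell(f_{-,\theta}(x),q)+\min_{q\in Q(x)}\ell(f_{+,\theta}(x),q)\Big).
$$

Write $\mathcal J_Q=\{j_\theta:\theta\in\Theta\}$, $J(\theta)=\mathbb E\,j_\theta(X)$ and $\widehat J(\theta)=n^{-1}\sum_i j_\theta(X_i)$. The learner outputs any $\widehat\theta_n$ with

$$
\widehat J(\widehat\theta_n)\le\inf_{\theta}\widehat J(\theta)+\eta_n, \tag{1}
$$

and predicts with $\widehat{\bar f}_n=(f_{-,\widehat\theta_n}+f_{+,\widehat\theta_n})/2$. It competes with the class

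$$
\mathcal F_\Delta=\{f:\ f=f_{-,\theta_f}=f_{+,\theta_f}\text{ for some }\theta_f\in\Theta\}.
$$

## 3 Learning Guarantees from One Concentration Step

We work under exactly the hypotheses of Wang and Chau (2026, Section 4).

**Coverage and Boundedness.** The credal labels must contain the truth, and the losses must be bounded.

**Assumption 1 (Valid Supervision and Bounded Losses).** There is a measurable set $\mathcal X_0$ with $P_X(\mathcal X_0)=1$ such that, for all $x\in\mathcal X_0$, all $\theta\in\Theta$ and both $p\in\{f_{-,\theta}(x),f_{+,\theta}(x)\}$:

- (a) $p_0(x)\in Q(x)$;
- (b) $\ell(p,q)\le B$ for every $q\in Q(x)$;
- (c) $\max_k(-\log p_k)-\min_k(-\log p_k)\le L$.

The imprecision of a label is its total-variation diameter, $d_Q(x)=\sup_{q,r\in Q(x)}\frac12\|q-r\|_1$.

**Excess Risk of the Averaged Predictor.** The guarantee takes the following form.

**Theorem 1 (Sharp Generalisation under Credal Coverage).** *Let Assumption 1 hold, let $\mathcal F_\Delta\neq\varnothing$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\widehat\theta_n$ satisfying (1) obeys*

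$$
R_0(\widehat{\bar f}_n)-\inf_{f\in\mathcal F_\Delta}R_0(f)\le 2\mathfrak R_n(\mathcal J_Q)+2B\sqrt{\frac{\log(1/\delta)}{2n}}+\eta_n+L\,\mathbb E[d_Q(X)]. \tag{2}
$$

The theorem of Wang and Chau has $4\mathfrak R_n(\mathcal J_Q)$ and $\log(2/\delta)$ in the first two terms, so it follows at once from (2). The proof first shows that $J(\theta)$ is within $\frac L2\mathbb E[d_Q(X)]$ of the mean true risk of the two heads. It then concentrates the single variable $\sup_\theta(J-\widehat J)+\inf_\theta\widehat J$. The complete argument is in Appendix B.1.

**Sharpness of the Bound.** Shortening the proof costs nothing in the constants.

**Proposition 2 (Optimal Coefficients).** *Suppose that, for universal constants $c_1,c_2,c_3\ge0$, Theorem 1 holds with right-hand side*

$$
c_1\mathfrak R_n(\mathcal J_Q)+c_2B\sqrt{\frac{\log(1/\delta)}{2n}}+\eta_n+c_3L\,\mathbb E[d_Q(X)].
$$

*Then $c_1\ge2$, $c_2\ge2$ and $c_3\ge1$.*

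This proposition plays no part in the proof of Theorem 1. Appendix B.2 proves it, and also shows that charging twice the two-sided uniform deviation, as the original proof does, cannot give a complexity coefficient below $4$.

**Specialisation to Relaxed Labels.** The labels used by Wang and Chau have the form $Q(x)=\alpha(x)e_{k(x)}+(1-\alpha(x))\Delta^{K-1}$, where $e_k$ is the point mass on class $k$. Thus $d_Q\le1-\alpha$. For softmax heads with logits in $[-A,A]$, every probability is at least $e^{-2A}/K$ and every log-ratio is at most $2A$. As in their paper, one may therefore take $B=\log K+2A$ and $L=2A$. Under coverage, (2) then holds with final term $2A\,\mathbb E[1-\alpha(X)]$.

## 4 Conclusion and Future Work

The generalisation guarantee for POCC follows from one deterministic estimate and the concentration of one random variable. This route removes the intermediate results of the original analysis and gives optimal coefficients.

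**Limitations and Future Work.** The simplification concerns the structure of the argument. Symmetrisation and bounded differences are still used, once each. Like the original theorem, the result assumes coverage and addresses only the averaged predictor. Proposition 2 is a worst-case statement, so smaller bounds may hold for particular architectures or label constructions.

## A Related Work

The closest work is Wang and Chau (2026, Appendix B.3), which contains the only earlier proof of the theorem known to us. The use of convexity, of the signs supplied by coverage, and of total variation against loss oscillation is theirs. Step 1 below puts the last two into one estimate that serves both the learner and the comparator. Caprio et al. (2024) and Venkatesh et al. (2026) give guarantees for other credal settings.

For ordinary empirical risk minimisation, the coefficient $2$ is well known in expectation (Shalev-Shwartz and Ben-David, 2014, Chapter 26; Sutherland, 2024). The usual high-probability version fixes a comparator, proves a second tail bound for it, and takes a union bound. Other treatments control the sum of two one-sided suprema (Bach, 2024, Chapter 4) or one supremum over pairs of hypotheses (Koltchinskii, 2006).

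Step 2 is a variant of these arguments in which the optimal training value replaces the second supremum. This keeps the coefficient $2$ without a second tail bound or a choice of near-optimal comparator. The downward bias of the optimal training value is familiar in stochastic programming (Mak et al., 1999), and the symmetrisation calculation is classical (see Giné and Zinn, 1984).

## B Proof

### B.1 Proof of Theorem 1

#### B.1.1 Setup and Standing Assumptions

We restrict all inputs to $\mathcal X_0$, so that $0\le j_\theta\le B$ for every $\theta$, and put $D=L\,\mathbb E[d_Q(X)]$. As in Wang and Chau (2026), the suprema and infima that occur are taken to be measurable.

We use the **bounded-differences inequality** (McDiarmid, 1989), whose proof is recalled in Appendix B.3. Let $Z$ be a measurable function of $n$ independent variables that changes by at most $c$ when any one of them is replaced. Then, with probability at least $1-\delta$,

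$$
Z\le\mathbb EZ+c\sqrt{n\log(1/\delta)/2}.
$$

#### B.1.2 Formal Proof of Theorem 1

***Step 1: the heads err in opposite directions.*** Fix $x$, a head prediction $p$ at $x$, and $q\in Q(x)$. The positive and negative parts of $q-p_0(x)$ have equal mass, which is at most $d_Q(x)$ by (a). The numbers $-\log p_k$ differ by at most $L$ by (c). Hence

$$
\ell(p,q)-\ell(p,p_0(x))=\sum_k\big(q_k-p_{0,k}(x)\big)(-\log p_k)\in\big[-Ld_Q(x),\,Ld_Q(x)\big].
$$

This difference vanishes at the admissible target $q=p_0(x)$. So its maximum over $Q(x)$ lies in $[0,Ld_Q(x)]$ and its minimum lies in $[-Ld_Q(x),0]$. Adding the maximum for $f_{-,\theta}$ to the minimum for $f_{+,\theta}$ and integrating gives

$$
\big|2J(\theta)-R_0(f_{-,\theta})-R_0(f_{+,\theta})\big|\le D\qquad\text{for every }\theta. \tag{A1}
$$

***Step 2: one variable controls every approximate minimiser.*** Define

$$
Z=\sup_\theta\big[J(\theta)-\widehat J(\theta)\big]+\inf_\theta\widehat J(\theta).
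$$

By (1), $J(\widehat\theta_n)=[J(\widehat\theta_n)-\widehat J(\widehat\theta_n)]+\widehat J(\widehat\theta_n)\le Z+\eta_n$.

The second term of $Z$ has mean at most $\inf_\theta\mathbb E\widehat J(\theta)=\inf_\theta J(\theta)$. For the first, take an independent copy $X_1',\dots,X_n'$ of the sample. Then

$$
\begin{aligned}
\mathbb E\sup_\theta\big[J(\theta)-\widehat J(\theta)\big]
&\le\mathbb E\sup_\theta\frac1n\sum_i\big(j_\theta(X_i')-j_\theta(X_i)\big)\\
&=\mathbb E\sup_\theta\frac1n\sum_i\sigma_i\big(j_\theta(X_i')-j_\theta(X_i)\big)\le2\mathfrak R_n(\mathcal J_Q).
\end{aligned}
$$

Here we moved the expectation over the copy outside the supremum, swapped $X_i$ with $X_i'$ whenever $\sigma_i=-1$, and used the triangle inequality.

Replacing one input changes every $\widehat J(\theta)$ by at most $B/n$, and hence changes $Z$ by at most $2B/n$. By bounded differences, with probability at least $1-\delta$,

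$$
Z\le\inf_\theta J(\theta)+2\mathfrak R_n(\mathcal J_Q)+2B\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{A2}
$$

***Conclusion.*** Apply (A1) at $\widehat\theta_n$, together with convexity of $-\log$, and then at each $\theta_f$ with $f\in\mathcal F_\Delta$. This gives

$$
R_0(\widehat{\bar f}_n)\le J(\widehat\theta_n)+\frac D2\le Z+\eta_n+\frac D2,
\qquad
\inf_\theta J(\theta)\le\inf_{f\in\mathcal F_\Delta}R_0(f)+\frac D2.
$$

Inserting (A2) between these two inequalities proves (2). ∎

### B.2 Proof of Proposition 2

Take $K=2$, $L>0$, $a=\log(1+e^{-L})$ and $B=a+L$. The probability vectors $u=(e^{-a},e^{-B})$ and $v=(e^{-B},e^{-a})$ have classwise losses $(a,B)$ and $(B,a)$. In each example the two heads coincide and take values in $\{u,v\}$, and $\eta_n=0$.

For a fixed $g$ with $|g|\le B$, Cauchy–Schwarz gives $\mathbb E|n^{-1}\sum_i\sigma_ig(X_i)|\le B/\sqrt n$. In particular, a model with two parameters has $\mathfrak R_n(\mathcal J_Q)\le2B/\sqrt n$.

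***Complexity.*** Let $X$ be uniform on $[0,1]$, with $p_0\equiv e_1$ and $Q\equiv\{e_1\}$. The model contains the constant predictor $u$ and, for each finite set $S$, the predictor equal to $u$ on $S$ and to $v$ elsewhere. Taking $S$ to be the sample gives an empirical minimiser with excess risk $L$.

Every loss is within $L/2$ of the constant $a+L/2$, so $\mathfrak R_n(\mathcal J_Q)\le L/2+B/\sqrt n$. Letting $n\to\infty$ with $\delta$ fixed gives $c_1\ge2$.

In this example,

$$
2\sup_\theta|J(\theta)-\widehat J(\theta)|=2L\ge4\mathfrak R_n(\mathcal J_Q)-4B/\sqrt n,
$$

which justifies the remark after Proposition 2.

***Sampling.*** Fix $\varepsilon\in(0,1)$. Let $X\in\{1,2\}$ with $\mathbb P(X=1)=(1+\varepsilon)/2$, and let $p_0(x)=e_x$ and $Q(x)=\{e_x\}$. The model consists of the constants $u$ and $v$, with ties resolved in favour of $v$. The excess risk of $v$ is $L\varepsilon$. For even $n$, a tie has probability

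$$
\binom n{n/2}2^{-n}(1-\varepsilon^2)^{n/2}>\frac{(1-\varepsilon^2)^{n/2}}{n+1}=:\delta_n.
$$

The bound at $\delta=\delta_n$ must therefore be at least $L\varepsilon$. Letting $n\to\infty$ gives

$$
L\varepsilon\le\frac{c_2B}{2}\sqrt{-\log(1-\varepsilon^2)}.
$$

Dividing by $\varepsilon$, letting $\varepsilon\to0$ and then letting $L\to\infty$ gives $c_2\ge2$.

***Imprecision.*** Let $p_0\equiv e_1$ and $Q\equiv\Delta^1$, so that $d_Q\equiv1$, and again use the constants $u$ and $v$. Both have training loss $a+L/2$, so the learner may return $v$, whose excess risk is $L$. Letting $n\to\infty$ with $\delta$ fixed gives $c_3\ge1$. ∎

### B.3 Proof of the Bounded-Differences Inequality

For completeness, we recall the standard argument (Hoeffding, 1963; McDiarmid, 1989). The case $c=0$ is trivial, so assume $c>0$. Put $V_i=\mathbb E[Z\mid X_{\le i}]-\mathbb E[Z\mid X_{<i}]$. Given $X_{<i}$, this variable has mean zero and, by independence, lies in an interval of length $c$.

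The function $\psi(\lambda)=\log\mathbb E[e^{\lambda V_i}\mid X_{<i}]$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a tilted law on that interval, and so is at most $c^2/4$. Thus $\psi(\lambda)\le\lambda^2c^2/8$.

Since $Z-\mathbb EZ=\sum_iV_i$, successive conditioning gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{n\lambda^2c^2/8}$. Markov's inequality with $\lambda=4t/(nc^2)$ then yields

$$
\mathbb P(Z>\mathbb EZ+t)\le e^{-2t^2/(nc^2)},
$$

and the right-hand side equals $\delta$ at $t=c\sqrt{n\log(1/\delta)/2}$. ∎
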